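# The critical edge hierarchy of HMMs and its relation to orthogonal vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the most probable annotation of a sequence is NP-hard for some fixed hidden Markov models (HMMs). Brejová, Brown and Vinař [J. Comput. System Sci. 73 (2007) 1060–1077] identified a hierarchy of tractable models: under their critical edge condition of order $d$, a sequence of length $n$ can be decoded in $O(n^{d+1})$ arithmetic operations. We ask whether this exponent belongs to the models or only to the algorithm. For every fixed HMM of order $d$, we give an exact algorithm that uses polynomially fewer operations. It is subquadratic for $d=1$, and near-linear for their gene model with intron tails. The saving depends on the model. We prove that, for decoding within a factor of two on a word RAM, a saving common to all HMMs of order $d$ exists if and only if the $(d+1)$-orthogonal vectors hypothesis in logarithmic dimension is false. We also reduce $(d+1)$-SUM to exact decoding of an HMM of order $d$ in which an annotation leaves at most two possible states at each position.

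*Keywords:* Hidden Markov models; Sequence annotation; Critical edge condition; Fine-grained complexity; Orthogonal vectors

## 1. Introduction

We study how quickly the most probable annotation can be found in hidden Markov models (HMMs) that satisfy a critical edge condition. We give a faster algorithm for every such model, and then identify the obstacle to making the improvement independent of the model.

An annotation assigns a label, such as exon or intron, to each position of a sequence. When several state paths have the same labels, their probabilities must be added, and the Viterbi algorithm need not find the best annotation. Brejová, Brown and Vinař [5] proved that the problem is NP-hard for one fixed HMM. They also described a hierarchy of tractable HMMs. Roughly, an HMM has *order* $d$ if, among any $d$ consecutive label changes, at least one determines the transition that is used. Their generalized extended Viterbi algorithm (EVA) decodes such a model in $O(n^{d+1})$ arithmetic operations.

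To our knowledge, this bound has not been improved at any order, and no evidence has been given that higher orders are harder. Does the difficulty of decoding really grow with the order as the running time of the EVA does? Our answer has three parts.

First, no single HMM needs the exponent $d+1$. Suppose that an annotation leaves at most $w\ge2$ possible states at each position. We decode a fixed HMM of order $d$ exactly in

$$\tilde O\Big(n^{(d+1)\left(1-\frac1{\lfloor w/2\rfloor+1}\right)}+n^{\lceil (d+1)/2\rceil}\Big)$$

arithmetic operations, where $\tilde O$ hides logarithmic factors (Theorem 14). In particular, every HMM of order one can be decoded in subquadratically many operations. This answers the question in [5] of whether any topology with multiple paths per annotation allows subquadratic decoding.

Second, the hierarchy is unlikely to collapse. Already for $w=2$, exact decoding at order $d$ is at least as hard as $(d+1)$-SUM (Theorem 7). A bound on the exponent that held for all orders would give such a bound for finding cliques of every fixed size.

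Third, the generalized EVA has the optimal exponent for the *class* of HMMs of order $d$ if and only if the $(d+1)$-orthogonal vectors hypothesis holds in logarithmic dimension (Theorem 4). This equivalence is unconditional. It concerns finding an annotation with at least half the optimal probability on a word RAM. For exact decoding, we obtain only its hardness direction.

## 2. Background and related work

An HMM has $m$ states, an initial distribution, a transition matrix $T$, emission probabilities $e_v(x)$, and a set of final states, which may contain all states. Each state has a label. For a sequence $x$ and an annotation $L$ of the same length, a state path is *feasible* if it has labels $L$, ends in a final state, and generates $x$ with non-zero probability. The sum of the probabilities of the feasible paths is $\Pr(x,L)$.

To *decode* $x$ is to find an $L$ that maximizes $\Pr(x,L)$. To *decode within a factor of two* is to find an $L$ that attains at least half of the maximum.

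The HMM is always fixed and has rational parameters, and hidden constants may depend on it. Our exact algorithm is measured in arithmetic operations and comparisons, as are the algorithms of [5]. The word *time* refers to a deterministic word RAM with $O(\log n)$-bit words. With floating-point numbers, the generalized EVA decodes within a factor of two in $O(n^{d+1})$ time. Logarithms are binary.

Lyngsø and Pedersen [12] proved decoding NP-hard when the HMM is part of the input, and Nánási et al. [15] proved hardness for related criteria. The approximation scheme of de Campos [9] applies to every fixed HMM, with an exponent that grows with the number of states. Backurs and Tzamos [3] studied how the cost of the Viterbi algorithm depends on the number of states.

The closest algorithmic work is that of Künnemann et al. [10]. They use divide and conquer to reduce one-dimensional dynamic programs with low-rank weights to inner product search. Our algorithm for $d=1$ is a multiplicative version of this idea, combined with ray shooting [1,6]. For larger $d$, we add a meet-in-the-middle step.

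The closest hardness result is that of Saha, Xu and Ye [16]. Improving on Williams [19] and Chen [7], they reduce orthogonal vectors for two lists to maximum inner product in any constructible superconstant dimension. They use number fields in which small primes split completely; related codes go back to Lenstra [11]. Our Theorem 11 follows their strategy. We extend it to any number of lists, and we give a form of the encoding that also works in the opposite direction. That direction further uses the method of Chen and Williams [8], which guesses a short certificate and checks it by orthogonality.

## 3. The order and the width of an HMM

In this section, we define the two parameters that govern our bounds, and state the main equivalence.

### *3.1. Two measures of ambiguity*

**Definition 1** *(Order [5]).* A *critical edge* is a transition whose two states have different labels. Given $x$ and $L$, a label change of $L$ is *masked* if two feasible paths use different critical edges there. An HMM has *order* $d$ if no pair $(x,L)$ has $d$ consecutive masked label changes.

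This is the generalized critical edge condition of order $d$. An HMM of order $d$ also has every larger order.

**Definition 2** *(Width).* An HMM has *width* $w$ if, for every $x$, $L$ and position $i$, the feasible paths visit at most $w$ different states at position $i$.

The order limits how long ambiguity lasts, and the width limits how many alternatives coexist. The largest number of states with a common label is always a valid width, but often a smaller one will do.

For example, in the gene model with intron tails [5, Fig. 5(b)], an annotation determines the reading frame. It leaves open only whether an intron position belongs to the body or to the tail. This model has order one and width two, so we can decode it in $\tilde O(n)$ operations. The quadratic cost of the EVA was the reason given in [5] for avoiding it on long sequences.

### *3.2. Orthogonal vectors*

Throughout the paper, $d\ge1$ and $k=d+1$.

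**Definition 3** *($k$-OV).* We are given $k$ lists, each of at most $\nu$ binary vectors of dimension at most $C\log\nu$. The $k$-OV problem asks whether we can choose one vector from each list so that their coordinatewise product is zero. The *$k$-OV hypothesis* states that for every $\varepsilon>0$ there is a $C$ for which this problem cannot be solved in $O(\nu^{k-\varepsilon})$ time.

**Theorem 4** *(Optimality of the generalized EVA).* *For every $d\ge1$, the following are equivalent.*

(a) *There is an $\varepsilon>0$ such that every fixed HMM of order $d$ can be decoded within a factor of two in $O(n^{d+1-\varepsilon})$ time.*

(b) *The $(d+1)$-OV hypothesis is false.*

**Proof.** Theorem 11 shows that (a) implies (b), and Theorem 15 shows the converse. □

The $k$-OV hypothesis used to be derived from the strong exponential time hypothesis, whose refutation was reported in 2026 (see [14]). Theorem 4 assumes neither hypothesis. It yields a lower bound if $k$-OV is hard, and an algorithm otherwise.

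## 4. Decoding is at least as hard as $k$-SUM and $k$-OV

We first show that an HMM of order $d$ can select one matrix from each of $k$ lists and multiply them. We then give two ways of choosing the matrices.

### *4.1. Matrix lists and the* BEST-SELECTION *problem*

**Definition 5** *(Best-Selection problem).* Fix a finite set $\Gamma$ of non-negative rational $w\times w$ matrices. An instance consists of $k$ non-empty lists of non-empty words over $\Gamma$. A *selection* takes one word from each list. Its *value* is the top left entry of the product of all their letters, taken in order. We seek a selection of maximum value.

**Lemma 6.** *For every $\Gamma$ and $k\ge2$, there is an HMM with two labels, order $k-1$ and width $w$ that has the following property. Given an instance of total length $S$ and an integer $\rho\ge1$, we can write in $O(\rho S)$ time a sequence $X$ whose annotations of non-zero probability correspond bijectively to the $\rho$-tuples of selections of non-zero value. The probability of an annotation is proportional to the product of the $\rho$ values.*

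**Proof.** The alphabet consists of $\Gamma$, two brackets, and the symbol #. We write each list by enclosing each of its words in brackets and appending #. The sequence $X$ is the symbol #, followed by $\rho$ copies of the $k$ written lists.

We begin with a weighted graph whose edges read symbols. It has nodes $\mathrm{before}(j,i)$, $\mathrm{inside}(j,i)$ and $\mathrm{after}(j,i)$, for $1\le j\le k$ and $1\le i\le w$. We omit $\mathrm{before}(1,i)$ and $\mathrm{after}(k,i)$ for $i\ne1$. The edges between the remaining nodes are as follows, with weight one unless stated otherwise.

- Every before node and every after node has a loop on each symbol except #.
- An opening bracket leads from $\mathrm{before}(j,i)$ to $\mathrm{inside}(j,i)$.
- A letter $G\in\Gamma$ leads from $\mathrm{inside}(j,i)$ to $\mathrm{inside}(j,i')$, with weight $G_{ii'}$.
- A closing bracket leads from $\mathrm{inside}(j,i)$ to $\mathrm{after}(j,i)$.
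- The symbol # leads from $\mathrm{after}(j,i)$ to $\mathrm{before}(j+1,i)$, where $k+1$ is read as $1$.

Put $\mathrm{before}(j,i)$ in *zone* $j-1$ and $\mathrm{after}(j,i)$ in zone $j$. Put $\mathrm{inside}(j,i)$ in zone $\min(j,k-1)$. The label of a node is the parity of its zone.

The HMM has a state $(u,a)$ for each node $u$ and symbol $a$. This state has the label of $u$ and always emits $a$. The transition from $(u,a)$ to $(u',a')$ has probability $\kappa$ times the weight of the edge from $u$ to $u'$ on $a'$, where $\kappa>0$ is a sufficiently small rational. Unused probability goes to an absorbing non-final state with the label of $u$. The only initial and final state is $(\mathrm{before}(1,1),\#)$.

On every path, the label changes follow the cyclic order of zone changes $0\to1,\dots,k-1\to k$, followed by $k\to0$ if $k$ is odd. Each of the changes $0\to1$, $k-1\to k$ and $k\to0$ can use only one edge of the graph. Since the sequence fixes the symbols in the states, these changes are never masked. At most $k-2$ consecutive changes are therefore masked, and the HMM has order $k-1$.

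Now fix any sequence and annotation, and consider the stretch between two consecutive symbols #. Its index $j$ is determined by counting these symbols. If $j<k$, the label change fixes the bracket at which a feasible path enters the inside nodes, and the path must leave them at the next bracket. If $j=k$, the label change fixes the bracket at which it leaves them, and it must have entered at the previous bracket. Only the index $i$ remains undetermined, so the HMM has width $w$.

In particular, an annotation of $X$ selects one word from each written list. Summing over the indices $i$ multiplies the selected matrices, starting and ending each copy at index $1$. The probability is $\kappa^{|X|-1}$ times the product of the values. □

### *4.2. Width two is enough for $k$-SUM*

In the $k$-SUM problem, we are given $k$ lists of at most $\nu$ integers from $[-Z,Z]$, where $Z\ge2$. We ask whether one integer from each list can be chosen so that the sum is zero.

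**Theorem 7.** *For every $d\ge1$, there is an HMM with two labels, order $d$ and width two such that $(d+1)$-SUM reduces, in $\nu\log^{O(1)}Z$ time, to exactly decoding one sequence of length $O(\nu\log^2Z)$.*

**Proof.** Rotations add angles, but they have negative entries. We remove these by changing the basis after every factor. Let $\mathrm{Rot}(\theta)$ be the rotation by angle $\theta$, and let

$$A=\begin{pmatrix}2&1\\3&2\end{pmatrix},\qquad U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad u=A^k\mathbf e_1 .$$

We represent an integer $a$ in list $j$ by the matrix $M_j(a)=A^{1-j}\,\mathrm{Rot}(\theta a/Z)\,A^j$. Here $\theta\in(0,1/k]$ is a rational constant, small enough that every entry of every $M_j(a)$ is within $1/2$ of the corresponding entry of $A$. The product telescopes, and so

$$u^{\mathsf T}M_1(a_1)\cdots M_k(a_k)\,\mathbf e_1=\|u\|^2\cos\frac{\theta(a_1+\dots+a_k)}{Z}. \tag{1}$$

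The angle lies in $[-1,1]$. Thus (1) equals $\|u\|^2$ for a zero sum, and is at most $\|u\|^2(1-\theta^2/(3Z^2))$ otherwise.

Each $M=M_j(a)$ has determinant one, which gives the factorization

$$M=U\Big(\frac{M_{11}-1}{M_{21}}\Big)\;U(M_{21})^{\mathsf T}\;U\Big(\frac{M_{22}-1}{M_{21}}\Big).$$

The three parameters lie in $(0,4)$. Using Taylor series, we approximate them to within $2^{-b}$ by non-negative multiples of $2^{-b}$. This changes (1) by $O(2^{-b})$, which is less than half the gap for some $b=2\log Z+O(1)$.

Let $\Gamma=\{U(1),U(1)^{\mathsf T},D,D^{-1},\mathbf e_1u^{\mathsf T}\}$. We have $U(x+y)=U(x)U(y)$ and $U(2^i)=D^iU(1)D^{-i}$ for every integer $i$. With the transposed identities, these express each rounded matrix as a word of length $O(b^2)$. We prefix the words of the first list with $\mathbf e_1u^{\mathsf T}$. If a zero sum exists, every best selection has sum zero. Lemma 6 with $\rho=1$ completes the proof. □

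**Corollary 8.** *Suppose that, for some $c\ge1$, every fixed HMM with two labels, finite order and width two can be decoded exactly in $O(n^c)$ time. Then, for every fixed $r\ge3$, an $r$-clique in a graph on $\nu$ vertices can be detected in $\tilde O(\nu^{2c})$ time.*

**Proof.** Number the vertices $1,\dots,\nu$. For each pair $i<j$ of indices in $\{1,\dots,r\}$, list all ordered pairs of adjacent vertices as candidates for the $i$th and $j$th vertex of the clique. A selection is a clique exactly when its candidates agree. This is a system of $O(r^2)$ equations $x-y=0$, in which $|x-y|<\nu$. Multiplying the equations by distinct powers of $\nu$ and adding them gives one equivalent equation. It is an instance of $\binom r2$-SUM with lists of size at most $\nu^2$ and $Z=\nu^{O(r^2)}$. □

The conclusion would place W[1] in non-uniform FPT.

### *4.3. Wide HMMs can find orthogonal vectors*

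A vector of a $k$-OV instance has logarithmically many coordinates, but the HMM has constant width. We must therefore pack many coordinates into one number, in a way that survives multiplication.

**Definition 9** *(Simulation).* Fix $k,\ell\ge2$. For an $\ell\times k$ array $z$ over a commutative ring, let

$$\langle z\rangle=\sum_{i=1}^{\ell}\prod_{j=1}^k z_{ij}.$$

A ring $R'$ *simulates* a ring $R$, written $R\preceq R'$, if there are maps $\psi:R\to R'$ and $\varphi:R'\to R$ such that $\varphi(\langle\psi(z)\rangle)=\langle z\rangle$ for all arrays $z$ over $R$. Here $\psi$ is applied to each entry.

We write $\mathbb Z_M$ for the integers modulo $M$. The next lemma is proved in Section 4.4. It is essential that $c$ does not depend on $\ell$.

**Lemma 10.** *For every $k\ge2$, there is an integer $c$ with the following property. Let $\ell\ge2$, and let $q$ be the least power of two greater than $\ell$. There is a $Q\le q^c$ such that, for all sufficiently large $N$,*

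$$(\mathbb Z_q)^N\preceq\mathbb Z_{q^{cN}}\qquad\text{and}\qquad\mathbb Z_{q^N}\preceq(\mathbb Z_Q)^{cN}. \tag{2}$$

*For fixed $k$ and $\ell$, all four maps can be evaluated in $2^{o(N)}$ time.*

**Theorem 11.** *Suppose that, for some $\varepsilon>0$, every fixed HMM with two labels and order $d$ can be decoded within a factor of two in $O(n^{k-\varepsilon})$ time. Then the $k$-OV hypothesis is false.*

**Proof.** We may assume $\varepsilon<1$. Fix $C$, and let $\ell$ be a large constant. Pad each input vector with zeros and cut it into $\ell$ blocks of length $N=\lceil C\log\nu/\ell\rceil$. A choice of $k$ vectors is then an array $z$ over $(\mathbb Z_q)^N$. Since $q>\ell$, the vectors are orthogonal exactly when $\langle z\rangle=0$.

Apply the first simulation in (2), and regard the values of $\psi$ as integers in $[0,M)$. Here

$$M=q^{cN}=O(\nu^{\eta}),\qquad \eta=\frac{cC\log q}{\ell},$$

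and $\eta$ tends to zero as $\ell$ grows. Let $\Theta$ be the set of integers $t\in[0,\ell M^k)$ with $\varphi(t\bmod M)=0$.

Each input vector has become a vector of $\ell$ integers. In lists $2,\dots,k$, append the coordinate $1$. In the first list, make one copy of each vector for each $t\in\Theta$, and append $-t$. For a selection of the new vectors, let $z_{ij}$ be the $i$th coordinate of the $j$th vector. An orthogonal tuple exists exactly when some selection makes the integer

$$f=\sum_{i=1}^{\ell+1}\prod_{j=1}^k z_{ij}$$

equal to zero.

As in the NP-hardness proof of [5], we test for zero by subtracting a square from a constant. Let $Y=(\ell M^k)^2$. For $|y|\le Y$, define the non-negative matrix

$$G(y)=Y\begin{pmatrix}1&1\\1&1\end{pmatrix}+y\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The two constant matrices annihilate each other, and each has square equal to twice itself. The top right entry of $G(y_1)\cdots G(y_k)$ is therefore $2^{k-1}(Y^k-y_1\cdots y_k)$.

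Represent a vector $(z_1,\dots,z_{\ell+1})$ by the block diagonal matrix with one block $G(z_iz_{i'})$ for each pair $(i,i')$. In the product of $k$ selected matrices, the top right entries of the blocks add up to

$$\Phi-2^{k-1}f^2,\qquad\text{where }\Phi=2^{k-1}(\ell+1)^2Y^k. \tag{3}$$

We move this sum to the top left entry by multiplying the first list on the left, and the last list on the right, by fixed 0/1 matrices.

Next, we write these matrices as words over a fixed set $\Gamma$, doubling their dimension. The letters act on pairs of row vectors. For each 0/1 matrix $E$, one letter maps $(x,y)$ to $(x,\,2y+xE)$. One further letter maps $(x,y)$ to $(y,0)$. For a non-negative integer matrix $G$, take its matrices of binary digits, most significant first, followed by this last letter. The resulting word maps $(x,0)$ to $(xG,0)$. Our words have length $O(\log\nu)$, and $\Gamma$ depends only on $\ell$.

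Apply Lemma 6 with $\rho=\Phi$. If some selection has $f=0$, the best product of values is $\Phi^\Phi$. By (3), an annotation that contains no such selection has product at most $(\Phi-1)^\Phi<\Phi^\Phi/2$. We can thus solve the instance by decoding within a factor of two and checking the returned selections.

The sequence has length $n=O(\Phi\,\nu M^k\log\nu)=\tilde O(\nu^{1+(2k^2+k)\eta})$, and each evaluation of $\psi$ or $\varphi$ takes $\nu^{o(1)}$ time. For sufficiently large $\ell$, the total time is $O(\nu^{k-\varepsilon/2})$. This exponent does not depend on $C$. □

### *4.4. Translating between vectors and integers*

We now prove Lemma 10, using two known results.

The first is Banaszczyk's transference theorem [4]. For a lattice in $\mathbb R^N$, the covering radius times the length of a shortest non-zero vector of the dual lattice is at most $N$.

The second is the Golod–Shafarevich criterion with split primes [13,17]. Let $S$ be a finite set of primes of a number field $K_0$, and let $u$ be the 2-rank of its group of $S$-units. If the $S$-class group has 2-rank at least $2+2\sqrt{u+1}$, then $K_0$ has an infinite unramified Galois pro-2 extension in which $S$ and all real places split completely.

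Let $K_0=\mathbb Q(\Delta)$, where $\Delta>0$ and $\Delta^2$ is a product of eleven distinct primes congruent to 1 modulo 8. Let $S$ consist of the two primes above 2. Then $u=4$, and by genus theory the $S$-class group has 2-rank at least 7. The criterion applies, and finite 2-groups have subgroups of every index dividing their order. Hence, *for every power of two $N$, there is a totally real field of degree $N$ and discriminant at most $\Delta^N$ in which 2 splits completely.*

**Proof of Lemma 10.** Simulation is transitive and is preserved by direct products. Every ring simulates its quotients. By taking least non-negative residues, we also have

$$\mathbb Z_M\preceq\mathbb Z_{M'}\qquad\text{whenever }M'\ge\ell M^k. \tag{4}$$

We first prove that the simulations exist. Let $N$ be a power of two, and let $\mathcal O$ be the ring of integers of a field as above. Its $N$ real embeddings make every non-zero ideal a lattice in $\mathbb R^N$.

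Let $\mathfrak a$ be an ideal of norm $q^N$. Its dual lattice is the inverse of the product of $\mathfrak a$ and the different. Non-zero elements of the dual therefore have absolute norm at least $(q\Delta)^{-N}$. By the inequality of arithmetic and geometric means, they have length at least $\sqrt N/(q\Delta)$. By transference, we can choose in each residue class modulo $\mathfrak a$ a representative of length at most $\sqrt N q\Delta$.

Let $z$ and $z'$ be two arrays of representatives, and let $\delta=\langle z\rangle-\langle z'\rangle$. For each embedding $\tau$, let $\mu_\tau$ be the largest absolute value of $\tau$ on the $2k\ell$ entries. Then

$$|\tau(\delta)|\le2\ell\mu_\tau^k,\qquad\sum_\tau\mu_\tau^2\le2k\ell N(q\Delta)^2 .$$

The same inequality of means gives

$$|\mathrm{Norm}(\delta)|\le\Big(2\ell\,(2k\ell)^{k/2}(q\Delta)^k\Big)^N<Q^N,$$

where $Q=q^{c_0}$. Since $\ell<q$, the integer $c_0$ can be chosen to depend only on $k$.

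Let $\mathfrak b$ be any ideal of norm $Q^N$. If $\delta\in\mathfrak b$, this bound forces $\delta=0$. Thus $\langle z\rangle$ modulo $\mathfrak b$ determines $\langle z\rangle$, and so $\mathcal O/\mathfrak a\preceq\mathcal O/\mathfrak b$.

Let $\mathfrak p$ be a prime above 2. Because 2 splits completely, for every $e\ge1$ we have

$$\mathcal O/2^e\mathcal O\cong(\mathbb Z_{2^e})^N,\qquad\mathcal O/\mathfrak p^{eN}\cong\mathbb Z_{2^{eN}}.$$

Taking $\mathfrak a$ of one type and $\mathfrak b$ of the other gives $(\mathbb Z_q)^N\preceq\mathbb Z_{Q^N}$ and $\mathbb Z_{q^N}\preceq(\mathbb Z_Q)^N$. Rounding $N$ up to a power of two, we obtain (2) for every $N$, with $c=2c_0$.

It remains to compute the maps. We use Chinese remaindering, as in Chen's recursion [7], to reduce $N$. Suppose that (2) is available with constant $c$ for parameters of size $\Theta(\log N)$, and let $s=\lceil\log N\rceil$. Since $q^s\ge N^2$, the primes required below exist for large $N$. They can be found in $N^{O(1)}$ time.

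For the first relation, let $r=\lceil N/s\rceil$. Take distinct primes $p_1,\dots,p_r$ between $q^{(k+1)cs}$ and $2q^{(k+1)cs}$, and let $c'=2(k+1)(k+2)c$. By (4),

$$(\mathbb Z_q)^N\preceq\big((\mathbb Z_q)^s\big)^r\preceq(\mathbb Z_{q^{cs}})^r\preceq\prod_i\mathbb Z_{p_i}\cong\mathbb Z_{p_1\cdots p_r}\preceq\mathbb Z_{q^{c'N}}.$$

For the second relation, let $r=\lceil(k+1)N/s\rceil$, and take distinct primes between $q^s$ and $2q^s$. For large $N$,

$$\mathbb Z_{q^N}\preceq\mathbb Z_{p_1\cdots p_r}\cong\prod_i\mathbb Z_{p_i}\preceq(\mathbb Z_{q^{(k+1)s}})^r\preceq(\mathbb Z_Q)^{c(k+1)sr}\preceq(\mathbb Z_Q)^{c'N}.$$

We apply this reduction twice. The constant still depends only on $k$, and the remaining parameter is $O(\log\log N)$. The rings at this parameter have $\log^{O(1)}N$ elements. We find a simulation between them by trying all maps $\psi$ and $\varphi$, which takes $2^{\log^{O(1)}N}=2^{o(N)}$ time. □

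## 5. Computing the most probable annotation faster

Both algorithms in this section evaluate the dynamic program of the generalized EVA. We first put it in matrix form.

### *5.1. Pieces and chains*

Number the *gaps* of the sequence $0,\dots,n$, so that gap $t$ follows position $t$. Let $E_t(\mu)$ be the diagonal matrix with entry $e_v(x_t)$ for each state $v$ with label $\mu$, and zero for other states. A *run* of label $\mu$ between gaps $s<t$ has the matrix

$$S_\mu(s,t)=E_{s+1}(\mu)\,T\,E_{s+2}(\mu)\cdots T\,E_t(\mu).$$

A critical edge $c$ from $u$ to $v$ contributes to $T$ the matrix $\mathrm{tail}(c)\,\mathrm{head}(c)$, where $\mathrm{tail}(c)=T_{uv}\mathbf e_u$ and $\mathrm{head}(c)=\mathbf e_v^{\mathsf T}$. Let $\mathrm{head}(\mathit{start})$ be the initial distribution, and let $\mathrm{tail}(\mathit{end})$ be the indicator vector of the final states.

We use only the fact that these vectors are non-negative. Silent states are therefore allowed, provided that a path crosses at most one critical edge between consecutive emissions. In that case, $T$, $\mathrm{tail}(c)$ and $\mathrm{head}(c)$ include the sums over silent paths.

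**Definition 12** *(Pieces and chains).* An *anchor* is one of $(0,\mathit{start})$, $(n,\mathit{end})$, or a pair $(t,c)$ such that a feasible path for some annotation of $x$ uses the critical edge $c$ at gap $t$, where $0<t<n$.

A *piece* from anchor $(t_1,c)$ to anchor $(t_{r+1},c')$ consists of $1\le r\le d$ runs, with gaps $t_1<\dots<t_{r+1}$ and labels $\mu_1,\dots,\mu_r$. Its *weight* is

$$\mathrm{head}(c)\,S_{\mu_1}(t_1,t_2)\,T\,S_{\mu_2}(t_2,t_3)\cdots T\,S_{\mu_r}(t_r,t_{r+1})\,\mathrm{tail}(c'). \tag{5}$$

A *chain* is a sequence of pieces that begins at $(0,\mathit{start})$, in which each piece starts where the previous one ends. Its weight is the product of their weights. It is *complete* if it ends at $(n,\mathit{end})$.

The anchors can be found in linear time by a forward and a backward search. The next lemma restates the argument behind the generalized EVA [5].

**Lemma 13.** *The annotation of a complete chain has probability at least the weight of the chain. In an HMM of order $d$, every annotation of non-zero probability has a complete chain for which equality holds.*

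**Proof.** Expanding (5) shows that the weight of a complete chain is the total probability of those feasible paths for its annotation that use its anchors. This proves the first claim. For the second, cut the annotation at all unmasked label changes. Each part has at most $d$ runs, and every feasible path uses the resulting anchors. □

It thus suffices to compute, for each anchor $(t,c)$, the largest weight $W(t,c)$ of a chain ending there, and then to backtrack. We start from $W(0,\mathit{start})=1$.

Build a balanced binary tree whose leaves are the gaps, in order. The *split point* of an internal node $\omega$ is the last gap $g$ below its left child. If $\omega$ is the lowest common ancestor of gaps $s<t$, then

$$S_\mu(s,t)=A_\mu(s,\omega)\,B_\mu(\omega,t), \tag{6}$$

where $A_\mu(s,\omega)=S_\mu(s,g+1)$ and $B_\mu(\omega,t)=TE_{g+2}(\mu)\cdots TE_t(\mu)$. An empty product is the identity. We precompute all these factors in $O(n\log n)$ operations, working outward from each split point.

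### *5.2. An exact algorithm*

We use the following consequence of results on ray shooting [1,6]. Fix $w\ge2$, and let $\gamma=1-1/(\lfloor w/2\rfloor+1)$. Given $a$ positive vectors $\alpha$ and $b$ positive vectors $\beta$ of dimension at most $w$, we can find for every $\beta$ an $\alpha$ that maximizes $\alpha\cdot\beta$, in a total of

$$\tilde O\big(a+b+(ab)^\gamma\big) \tag{7}$$

operations. Indeed, such an $\alpha$ gives the first constraint met by the ray from the origin in direction $\beta$, inside the polyhedron $\{y:\alpha\cdot y\le1\text{ for all }\alpha\}$.

**Theorem 14** *(Faster exact decoding).* *Every fixed HMM of order $d$ and width $w\ge2$ can be decoded exactly in $\tilde O\big(n^{(d+1)\gamma}+n^{\lceil(d+1)/2\rceil}\big)$ arithmetic operations, where $\gamma=1-1/(\lfloor w/2\rfloor+1)$.*

**Proof.** For a piece with $r$ runs, let $h=\lceil(r+1)/2\rceil$. Assign the piece to the lowest common ancestor $\omega$ of $t_h$ and $t_{h+1}$. We process the nodes in increasing order of their split points $g$, and use the pieces assigned to each node to update $W$.

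A piece assigned to $\omega$ starts at a gap $t_1\le g$. Every piece that ends at $t_1$ is assigned to a split point smaller than $t_1$. The value $W(t_1,c)$ is therefore final when it is needed.

Fix $\omega$, $r$ and the labels of the runs. Cut the product (5) inside run $h$, using (6), and include $W(t_1,c)$ in the left part. The value offered to $W(t_{r+1},c')$ becomes an inner product $\alpha\cdot\beta$. The vector $\alpha$ depends only on $(c,t_1,\dots,t_h)$, and $\beta$ depends only on $(t_{h+1},\dots,t_{r+1},c')$. Every left part can be combined with every right part. We therefore need only the best $\alpha$ for each $\beta$.

The coordinates of these vectors are the states at position $g+1$. For given $\alpha$ and $\beta$, form an annotation from a chain attaining $W(t_1,c)$, the piece itself, and one feasible continuation from its last anchor. If $\alpha_v$ and $\beta_v$ are both positive, a feasible path for this annotation visits $v$ at position $g+1$. Hence the supports of $\alpha$ and $\beta$ share at most $w$ states.

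Group the vectors by their supports. For each of the constantly many pairs of groups whose supports intersect, keep only the common coordinates and apply (7).

If $\omega$ has $\sigma$ leaves, there are $a=O(\sigma n^{h-1})$ left parts and $b=O(\sigma n^{r-h})$ right parts. Each is computed from $O(1)$ stored matrices. The level of $\omega$ has $O(n/\sigma)$ nodes, and $r-h\le h-1$. That level therefore costs

$$\tilde O\Big(n^h+\frac n\sigma\big(\sigma^2n^{r-1}\big)^\gamma\Big)=\tilde O\big(n^h+n^{(r+1)\gamma}\big),$$

since $2\gamma\ge1$ and $\sigma=O(n)$. Summing over the $O(\log n)$ levels and over $r\le d$ gives the bound. □

For widths two and three, the bound is $\tilde O(n^{\lceil k/2\rceil})$. By Theorem 7, a polynomial improvement would also improve on the meet-in-the-middle algorithm for $k$-SUM. Such an improvement is now known for 3-SUM [2], but we know of none for even $k$.

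### *5.3. Decoding with an algorithm for orthogonal vectors*

The saving in Theorem 14 vanishes as the width grows. We now show that a faster algorithm for $k$-OV would give a saving independent of the width. Short pieces are cheap to enumerate, while a chain contains so few long pieces that these need only low precision.

**Theorem 15.** *If the $k$-OV hypothesis is false, then there is an $\varepsilon'>0$ such that every fixed HMM of order $d$ can be decoded within a factor of two in $O(n^{k-\varepsilon'})$ time.*

**Proof.** Suppose that $k$-OV can be solved in $O(\nu^{k-\varepsilon})$ time for every $C$, where $0<\varepsilon<1$. Let $c_k$ be the constant of Lemma 10, and set

$$\eta=\frac{\varepsilon}{4(1+kc_k^2)},\qquad\sigma=\lceil n^{1-\eta}\rceil,\qquad\xi=\frac1{4n^\eta}.$$

The constant $\eta$ does not depend on the HMM. We may assume that $m\ge2$ and that $n$ is large.

We store weights as floating-point numbers with $\lceil3\log n\rceil$-bit mantissas. Their exponents have magnitude $O(n)$, so they fit in a word. Weights are never subtracted, and rounding contributes a relative error of $O(s/n^3)$ for a piece of length $s$. The error for a chain is $O(1/n^2)$, and we leave room for it below.

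*Long and short pieces.* Divide the gaps into $O(n^\eta)$ blocks of at most $\sigma$ consecutive gaps. We process each block $J$, from left to right, in two steps.

1. For each anchor in $J$, consider the pieces that end there, have exactly $d$ runs, and start before $J$. Find one that maximizes $W(t_1,c)$ times its weight to within a factor $1-\xi$, and update $W$.
2. Visit the anchors of $J$ in order. For each, try all pieces ending there that have length at most $\sigma$ or fewer than $d$ runs.

Every piece is covered by one of these steps, and every stored value is the weight of a chain. By induction, a chain with $j$ pieces longer than $\sigma$ is matched to within a factor $(1-\xi)^j$. Since $j\le n^\eta$, this factor is at least $3/4$. By Lemma 13, the output has at least half the optimal probability, even after floating-point errors.

The second step takes $\tilde O(n\sigma^d+n^d)=\tilde O(n^{k-d\eta}+n^{k-1})$ time over all blocks. It remains to implement the first.

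*Separating the gaps.* Let $\omega_j$ be the lowest common ancestor of $t_j$ and $t_{j+1}$. Enumerate $c$, $c'$, the labels of the runs, and the depths of $\omega_1,\dots,\omega_d$. There are $\tilde O(1)$ cases.

In each case, a candidate for $t_j$ determines its ancestors $\omega_{j-1}$ and $\omega_j$, which we call its *keys*. The first and last gap have one key each. List $j$ contains the gaps that lie below the right child of their key $\omega_{j-1}$ and below the left child of their key $\omega_j$, wherever these keys are required. List $1$ is restricted to anchors $(t_1,c)$ before $J$, and list $k$ to anchors $(t_k,c')$ in $J$.

A tuple with one item from each list is *consistent* if neighbouring items name the same key $\omega_j$. The consistent tuples are exactly the pieces of the present case. By (6), the value to be maximized is $G_1\cdots G_k$, where

$$\begin{aligned}
G_1&=W(t_1,c)\,\mathrm{head}(c)\,A_{\mu_1}(t_1,\omega_1),\\
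G_j&=B_{\mu_{j-1}}(\omega_{j-1},t_j)\,T\,A_{\mu_j}(t_j,\omega_j)\qquad(1<j<k),\\
G_k&=B_{\mu_d}(\omega_d,t_k)\,\mathrm{tail}(c').
\end{aligned}$$

Each $G_j$ depends only on the item from list $j$. Their product is a sum of $\ell=m^d$ monomials, each with one entry from every $G_j$.

*Reducing the precision.* Form a layered multigraph with a source, a vertex $(j,\omega_j,v)$ for each $j\le d$, key and state, and a sink for each item of list $k$. Each entry of each $G_j$ gives an edge of that weight between the corresponding vertices. Paths from the source to a sink correspond to monomials of consistent tuples.

In $O(n)$ time, compute for each vertex $u$ the largest product $\pi(u)$ of weights on a path from the source to $u$. Multiply the weight of each edge $u\to u'$ by $\pi(u)/\pi(u')$, or set it to zero if $\pi(u')=0$. All weights now lie in $[0,1]$. For a sink $t$ with $\pi(t)>0$, the values of all tuples ending at $t$ have been divided by $\pi(t)$, and the best value is at least one. Other sinks can be ignored.

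Round the weights down to multiples of $2^{-b}$, where $b=\lceil\log(k\ell/\xi)\rceil$. Each value decreases by at most $k\ell2^{-b}\le\xi$. A tuple that is best after rounding is therefore within a factor $1-\xi$ of the best.

After scaling, each item carries $\ell$ integers in $[0,2^b]$, one for each monomial, and $2^b=O(n^\eta)$. For every item of list $k$, we must find a consistent tuple whose array $z$ maximizes $\langle z\rangle$.

*Reducing to orthogonality.* Let $q$ and $Q$ be as in Lemma 10, and take the least $N$ with $q^N>\ell2^{kb}$. By the second simulation in (2), the integer $\langle z\rangle$ is determined by

$$y=\langle\psi(z)\rangle\in(\mathbb Z_Q)^{c_kN}.$$

There are at most $q^{c_k^2N}=O(n^{kc_k^2\eta})$ possible values of $y$, and we try them all. Each evaluation of $\psi$ or $\varphi$ takes $n^{o(1)}$ time.

For a fixed $y$, we require that the tuple is consistent and that $\langle\psi(z)\rangle=y$. This is a conjunction of $O(\log n)$ constraints, one for each bit of a shared key and one for each coordinate of $y$. Each constraint reads $O(1)$ bits from each item.

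Introduce a binary coordinate for every constraint and every pattern of these bits that violates it. An item has a 1 in this coordinate exactly when it agrees with its own part of the pattern. The resulting vectors have dimension $O(\log n)$, and a tuple is orthogonal exactly when it violates no constraint.

We need an orthogonal tuple for every item of list $k$ that has one. We use the deletion method of [18]. Divide each list into groups of at most $\lceil\sqrt n\rceil$ items, and run the $k$-OV algorithm on every $k$-tuple of groups. After a positive answer, locate an orthogonal tuple by repeated halving, record it, delete its item from list $k$, and test the same groups again.

This makes $O(n^{k/2}+n\log n)$ calls, each taking $O(n^{(k-\varepsilon)/2})$ time. Since $k\ge2$, the cost for one $y$ is $\tilde O(n^{k-\varepsilon/2})$. For each item of list $k$, we keep the recorded tuple with the largest $\varphi(y)$.

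Over all blocks, cases and values of $y$, the first step takes

$$\tilde O\big(n^{\eta}\cdot n^{kc_k^2\eta}\cdot n^{k-\varepsilon/2}\big)=\tilde O(n^{k-\varepsilon/4})$$

time. Any positive $\varepsilon'<\min(\varepsilon/4,\,d\eta)$ proves the theorem. □

The rounded problem can also be solved without $k$-OV. We go through the lists in order, and keep for each key one partial tuple for each distinct vector of $\ell$ partial products. This takes $\tilde O(n^{1+k\ell\eta})$ time. Choosing $\eta=1/(2+2k\ell)$ then decodes each fixed HMM of order $d$ within a factor of two in $O(n^{k-\delta})$ time, for some $\delta>0$ that depends on the HMM. Thus the order of the quantifiers in Theorem 4(a) is essential.

## 6. Conclusion

We have examined whether the running time of the generalized EVA reflects the difficulty of the models that it decodes. For an individual model it does not: every fixed HMM of order $d$ can be decoded exactly with polynomially fewer than $n^{d+1}$ arithmetic operations. For the class as a whole, and for decoding within a factor of two, the exponent $d+1$ is optimal precisely when the $(d+1)$-OV hypothesis holds.

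For model designers, the results suggest keeping track of the width as well as the critical edges. An HMM of order one can leave up to three states open at each position and still be decoded in a near-linear number of operations. We have not tested this algorithm experimentally.

Our work leaves three questions. First, we do not know whether a fast algorithm for $k$-OV would also speed up exact decoding, where the numbers being compared can have $\Theta(n)$ bits. Second, for even $d$ and width two, can the techniques that improved 3-SUM lower the exponent $\lceil(d+1)/2\rceil$? Finally, our hard sequences are very unlikely to be generated by the HMMs that decode them. It would be interesting to know how the order affects the cost of decoding sequences drawn from the model itself.
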